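# Bayesian Leave-One-Out Model Comparison from Logarithmically Many Refits, without Stability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling makes leave-one-out cross-validation (LOO) cheap when good surrogates for the LOO scores exist, and its guarantees have required regular models. We show that Bayesian model comparison needs no surrogates, no regularity and no stability assumption. We construct an unbiased estimator of the exact LOO difference and measure its error against the standard error of LOO itself, maximized over sample sizes comparable to $n$. For any two Bayesian models and i.i.d. data, $O(\varepsilon^{-2}\log n)$ refits reduce the error to $\varepsilon$ standard errors, on average over $n$. At every single $n$, and for arbitrary dependent or fixed data, $O(\varepsilon^{-2}\log^2 n)$ refits suffice. Both orders are optimal, even for adaptive procedures. For general prediction rules the same task can require $n/2$ refits.

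## 1 INTRODUCTION

Bayesian models are commonly ranked by their expected log predictive density (elpd). Estimating it by leave-one-out cross-validation takes $n$ posterior fits per model. The result is itself uncertain, so it only has to be computed to a fraction of its standard error. This paper determines how many fits that takes when nothing is assumed about the models.

### 1.1 Leave-one-out cross-validation

Let $p_1,p_2$ be the marginal densities of two models for $y=(y_1,\dots,y_n)$. For $I\subseteq[n]$, let $F(I)=\log p_1(y_I)-\log p_2(y_I)$ be the log Bayes factor, assumed finite. A *refit* computes both posteriors with a set $B$ held out. For every $i\in B$ it returns
$$
\pi_i(B)=\log\frac{p_1(y_i\mid y_{-B})}{p_2(y_i\mid y_{-B})}=F(B^c\cup\{i\})-F(B^c). \tag{1}
$$
The LOO comparison on the data $y_I$, and the variance usually reported with it, are
$$
\begin{aligned}
\mathrm{elpd}_D(I)&=\sum_{i\in I}\{F(I)-F(I\setminus i)\},\\
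\sigma_D^2(I)&=\sum_{i\in I}\Big\{F(I)-F(I\setminus i)-\frac{\mathrm{elpd}_D(I)}{|I|}\Big\}^2 .
\end{aligned}\tag{2}
$$
The target is $\mathrm{elpd}_D=\mathrm{elpd}_D([n])=\sum_i\pi_i(\{i\})$.

### 1.2 Approximating LOO

Importance sampling replaces refits by reweighted draws from the full posterior (Vehtari et al., 2017) or from a mixture of LOO posteriors (Silva and Zanella, 2024). Both can fail when the LOO posteriors differ strongly, and the reference methods then use one refit per fold (Vehtari and Bockting, 2026). Newton approximations use the structure of regularized regression (Nobel et al., 2024).

$K$-fold cross-validation applies to any model but is biased. In high-dimensional regression, about $\sqrt n$ folds are needed to bring the bias down to the standard error (Zou et al., 2026). Analyses of this kind rest on algorithmic stability, and a comparison can be unstable on its own scale even when both models are stable (Bayle et al., 2025).

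### 1.3 LOO for Large Data

Building on Magnusson et al. (2019), Magnusson et al. (2020) combine surrogates $\tilde\pi_i$ with one random subsample $\mathcal S$ of $m$ exact folds, shared by all models:
$$
\sum_{i=1}^n\tilde\pi_i+\frac nm\sum_{i\in\mathcal S}\big(\pi_i(\{i\})-\tilde\pi_i\big). \tag{3}
$$
Under Bernstein–von Mises conditions, they prove that this difference estimator has error $o(n)$ for fixed $m$. A comparison, however, is decided on the scale of its standard error. This is typically of order $\sqrt n$, and much smaller for similar models (Sivula et al., 2020). When the surrogates are poor, (3) needs $m$ of order $n$ to reach that scale.

### 1.4 Contributions and Limitations

We iterate the difference estimator, with refits on larger held-out sets serving as surrogates for smaller ones. Its computational error is bounded by the statistical variability of the comparison, for every pair of Bayesian models (Theorems 2 and 3). The models may be misspecified, singular, multimodal or infinite-dimensional. Theorem 4 gives matching lower bounds.

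Stability is replaced by identity (1), which says that all scores are increments of one set function. The influence of deleted observations must then show up in the variance of LOO at nearby sample sizes.

Several tools are borrowed. Telescoping over scales is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and mixed differences come from its multi-index form (Haji-Ali et al., 2016). Strathmann et al. (2015) and Wu et al. (2024) telescope over geometric data splits for other purposes. Recursion (7) below is the link between marginal likelihood and cross-validation of Fong and Holmes (2020). Lemma 5 is the finite-population Hoeffding decomposition (Zhao and Chen, 1990; Bloznelis and Götze, 2001). Proving lower bounds with a Gaussian prior is standard (Traub et al., 1988).

The results concern the log score. As in (3), the predictive densities from a refit are treated as exact, and their Monte Carlo error is not analysed. The constants are not optimized, and we report no numerical experiments.

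## 2 MODEL COMPARISON USING FEW REFITS

### 2.1 The Iterated Difference Estimator

Let $n\ge32$ and $J=\lfloor\log_2n\rfloor-3$. Shuffle the observations uniformly at random and cut off consecutive blocks $T_0,\dots,T_J$ with $|T_j|=2^j$. Define the held-out sets
$$
U_j=T_0\cup\dots\cup T_j,\qquad E_0=T_0,\quad E_1=U_1,\quad E_j=E_{j-2}\cup T_j .
$$
For $B\supseteq T_j$, let $X_j(B)=2^{-j}\sum_{i\in T_j}\pi_i(B)$. One replicate of the estimator is
$$
\widehat{\mathrm{elpd}}=n\sum_{j=0}^J\Big\{X_j(E_j)-\big[X_j(U_{j+1})+X_j(E_{j+2})-X_j(U_{j+2})\big]\Big\}, \tag{4}
$$
where terms whose set has index above $J$ are omitted. It uses $2J$ refits.

The first term, $X_0(E_0)$, is one exact fold. The square bracket is a surrogate for $X_j(E_j)$. The sets $U_{j+1}$ and $E_{j+2}$ enlarge $E_j$ by two disjoint groups, and $U_{j+2}$ enlarges it by both. The surrogate is therefore exact whenever the effects of the two deletions add.

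Grouping (4) by refit gives $\widehat{\mathrm{elpd}}=n\sum_{j=0}^JZ_j$, where $Z_0=X_0(E_0)$, $Z_1=X_1(U_1)-X_0(U_1)$, and
$$
Z_j=\big[X_j(E_j)-X_{j-2}(E_j)\big]-\big[X_{j-1}(U_j)-X_{j-2}(U_j)\big],\qquad j\ge2. \tag{5}
$$
We call a difference of two block means from the same refit a *contrast*. Let $\widehat{\mathrm{elpd}}_R$ be the average over $R$ independent shuffles.

**Proposition 1.** *Given $y$, the estimator $\widehat{\mathrm{elpd}}_R$ is unbiased for $\mathrm{elpd}_D$. For $R\ge2$, the sample variance of the replicates divided by $R$ is unbiased for its variance.*

All proofs are in the supplementary material.

### 2.2 Summary of Approach

1. Draw $R$ shuffles, shared by all models under comparison.
2. For each shuffle, fit every model with each of $E_0,\dots,E_J,U_2,\dots,U_J$ held out.
3. Evaluate (4) for each pair of models.
4. Report the mean of the replicates and its standard error.

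### 2.3 Finite-Sample Properties

**Definition 1.** Let $y$ have any distribution, and let $I_k$ be an independent, uniformly random $k$-subset of $[n]$. Put
$$
V_k=V\big(\mathrm{elpd}_D(I_k)\big),\qquad \sigma_k^2=\mathbb E\,\sigma_D^2(I_k),\qquad \mathcal V(a,b)=\max_{a<k\le b}\max(V_k,\sigma_k^2).
$$

By the *i.i.d. setting* we mean that $y_1,y_2,\dots$, including any covariates, are i.i.d., and that $F(I)$ is a symmetric function of $y_I$ that does not depend on $n$. Then $V_k$ is the true sampling variance of the LOO comparison with $k$ observations, and $\sigma_k^2$ is the expected reported variance. For a fixed data set, $V_k$ is the variance of the comparison over random subsamples.

**Theorem 2.** *There is a universal constant $C$ such that, for any two Bayesian models, any distribution of $y$ and all $n\ge32$,*
$$
\mathbb E\big(\widehat{\mathrm{elpd}}_R-\mathrm{elpd}_D\big)^2\le \frac{C\log n}{R}\,\mathcal V(n/2,n).
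$$

The likelihood need not factorize, and each $y_i$ may be a whole group of observations. For i.i.d. data the factor $\log n$ is needed only at exceptional sample sizes.

**Theorem 3.** *There is a universal constant $C$ such that, in the i.i.d. setting and for all $N\ge32$,*
$$
\frac1N\sum_{n=N+1}^{2N}\mathbb E\big(\widehat{\mathrm{elpd}}_R-\mathrm{elpd}_D\big)^2\le\frac CR\,\mathcal V(N/2,2N).
$$

By Markov's inequality, the same bound with $C/\delta$ in place of $C$ holds at all but a fraction $\delta$ of these sample sizes.

*Remark (surrogates).* Any surrogates can be added: replace $\pi_i(B)$ by $\pi_i(B)-\tilde\pi_i$ in (4), and add $\sum_i\tilde\pi_i$. The proof of Theorem 2 holds for every set function, so it applies with $\mathcal V$ computed from $F(I)-\sum_{i\in I}\tilde\pi_i$.

*Remark (identity (1) is essential).* Consider general prediction rules, with the quantities in (2) formed from the scores $\pi_i(I^c\cup\{i\})$. Fix the data, let the $\pi_i(\{i\})$ be arbitrary signs, and let all other scores be zero. Then $\mathcal V(n/2,n)\le n$, and a refit reveals at most one sign. Averaging over independent signs shows that $n/2$ refits leave a worst-case mean squared error of at least $n/2$.

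### 2.4 Computational Cost

With $m=2JR$ refits, the two bounds are of order $\mathcal V\log^2n/m$ and $\mathcal V\log N/m$. Neither can be improved, even if each refit returns much more than (4) uses.

**Definition 2.** An *$m$-refit procedure* sees the data and the likelihoods. It chooses at most $m$ sets $B\subseteq[n]$, adaptively and possibly at random. For each set and each model it receives:

- the marginal likelihood of $y_{-B}$;
- the posterior predictive density given $y_{-B}$, evaluated at all of $y_1,\dots,y_n$;
- $S$ independent posterior draws given $y_{-B}$.

It has no other access to the priors.

This class contains $K$-fold cross-validation, importance sampling from the full posterior, estimator (3) with surrogates computed from the draws, and estimator (4).

**Theorem 4.** *There is a universal $c_0>0$ such that the following holds for all large $N$, all $m\le\sqrt N$ and all finite $S$. Fix an $m$-refit procedure for each sample size $n$, and let $\mathrm{MSE}_n$ be its mean squared error for $\mathrm{elpd}_D$.*

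*(a) There are two models with finite parameter spaces, and i.i.d. data, for which*
$$
\mathrm{MSE}_N>c_0\,\frac{\log^2N}{m+\log N}\,\mathcal V(N/2,N).
$$
*(b) There are two such models, and i.i.d. data, for which*
$$
\frac1N\sum_{n=N+1}^{2N}\mathrm{MSE}_n>c_0\,\frac{\log N}{m+\log N}\,\mathcal V(N/2,2N).
$$

For small fixed $\varepsilon$, mean squared error $\varepsilon^2\mathcal V$ therefore costs $\Theta(\varepsilon^{-2}\log n)$ refits on average over $n$, and $\Theta(\varepsilon^{-2}\log^2n)$ refits at a prescribed $n$. The models in Theorem 4 are artificial and misspecified, so particular model classes may be cheaper.

## 3 AN EXAMPLE

The following case imitates a hierarchical model with many small groups. Each observation falls uniformly into one of $n$ groups and has response $1$. Under model 1, each group has its own fair random bit, which all its members copy. Under model 2, the responses are independent fair bits.

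Here $\pi_i(B)=\log2$ if the group of $i$ occurs outside $B$, and $\pi_i(B)=0$ otherwise. Changing one observation changes $\mathrm{elpd}_D$ by at most $2\log 2$. The Efron–Stein inequality thus gives $\mathcal V(n/2,n)=O(n)$.

All observations have the same likelihood under every draw from the full posterior. The plug-in, WAIC and importance sampling surrogates are therefore constant, and (3) reduces to a sample mean. The fraction of zero scores tends to $e^{-1}$, so (3) has mean squared error of order $n^2(1-m/n)/m$.

The absolute bias of $K$-fold cross-validation is
$$
n\log2\,\big\{(1-1/n)^{n-n/K}-(1-1/n)^{n-1}\big\}\ge \frac{\log 2}{e}\Big(\frac nK-1\Big).
$$

| Method | Refits for mean squared error $O(n)$ |
|---|---|
| Difference estimator (3) | $\Omega(n)$ |
| $K$-fold cross-validation | $\Omega(\sqrt n)$ |
| Iterated difference estimator (4) | $O(\log^2n)$ |

## 4 CONCLUSIONS

The number of refits needed for a Bayesian LOO comparison can be bounded without reference to the dimension, stability or correctness of the models. For i.i.d. data it is logarithmic at most sample sizes, and one further logarithm covers every sample size and every data set. The remaining cost lies within each refit. Controlling its Monte Carlo error, for example by coupling the samplers in each term of (4), is left open.

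## SUPPLEMENTARY MATERIAL

## Proofs

Throughout, $C$ denotes universal constants, $(a)_q=a(a-1)\cdots(a-q+1)$, and $\bar n=\lfloor n/2\rfloor$.

### Proof of Proposition 1

Fix $y$. The element of $T_0$ is uniform, so $n\,\mathbb EZ_0=\mathrm{elpd}_D$. Given a held-out set $B$, each block inside it is a uniform subset of $B$ of the given size. All block means of that refit thus have the same conditional expectation, and every contrast has mean zero. Finally, the replicates are i.i.d. given $y$. ∎

### Proof of Theorems 2 and 3

For a function $u$ on the $s$-subsets of $[n]$, let $\|u\|$ be its root mean square. For $u$ on $t$-sets and $|B|=s\le t$, let $P_su(B)$ be the mean of $u$ over the $t$-sets containing $B$.

Let $\mathcal K_0$ be the constants. For $q\ge1$, let $\mathcal K_q$ consist of the functions $g$ on $q$-sets with $\sum_{x\notin A'}g(A'\cup x)=0$ for every $(q-1)$-set $A'$. Write $g^+(B)=\sum_{A\subseteq B,\,|A|=q}g(A)$.

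**Lemma 5.** *Let $s\le t\le\bar n$.*

*(a) For $g\in\mathcal K_q$ and $|B|=s$, we have $\sum_{x\notin B}g^+(B\cup x)=(n-s-q)\,g^+(B)$.*

*(b) Every $u$ on $t$-sets is an orthogonal sum $\sum_{q=0}^tu_q$. Its degree-$q$ part is $u_q=g^+$ for a unique kernel $g\in\mathcal K_q$, and*
$$
\|u_q\|^2=\binom tq\frac{(n-t)_q}{(n-q)_q}\|g\|^2 .
$$
*(c) $P_s$ preserves degrees, and $\|P_su_q\|^2=\rho_q(s,t)\|u_q\|^2$. Here $\rho_q(s,t)=0$ for $q>s$, and otherwise*
$$
\rho_q(s,t)=\frac{(s)_q\,(n-t)_q}{(t)_q\,(n-s)_q}=\prod_{l=s+1}^t\Big(1-\frac{q(n+1-q)}{l(n+1-l)}\Big)\le\Big(\frac st\Big)^q .
$$
*(d) If $B,B'$ are a uniform pair of $t$-sets differing by one exchange, then*
$$
\tfrac12\mathbb E\{u(B)-u(B')\}^2=\sum_q\frac{q(n+1-q)}{t(n-t)}\|u_q\|^2 .
$$

*Proof.* The sum in (a) equals $(n-s)g^+(B)+\sum_{A'\subseteq B}\sum_{x\notin B}g(A'\cup x)$, with $|A'|=q-1$. The inner sum equals $-\sum_{x\in B\setminus A'}g(A'\cup x)$. The double sum is therefore $-q\,g^+(B)$.

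Iterating (a) from size $t$ gives $P_sg^+=\{(n-t)_q/(n-s)_q\}\,g^+$, which vanishes if $s<q$. For $g'\in\mathcal K_{q'}$, the inner product of $g'^+$ and $g^+$ on $t$-sets is $\binom t{q'}\langle g',P_{q'}g^+\rangle$. This is zero for $q'<q$, and gives the norm formula for $g'=g$. In particular $g\mapsto g^+$ is injective. Since $\dim\mathcal K_q\ge\binom nq-\binom n{q-1}$, the images span all functions on $t$-sets. This proves (b) and (c).

In (d), $B$ and $B'$ are two distinct extensions of a uniform $(t-1)$-set. The left side is thus $\frac{n-t+1}{n-t}(\|u\|^2-\|P_{t-1}u\|^2)$, and (c) applies. ∎

Put $d(s,t)=\lfloor(t-s)/8\rfloor$. The factors in (c) lie in $[0,1]$ and increase with $l$, so $\rho_q(s,t)\le\rho_q(t-d(s,t),t)^8$. Writing $\rho^{1/2}=\rho^{3/8}\rho^{1/8}$, we obtain
$$
\rho_q(s,t)^{1/2}\le(s/t)^{9/8}\,\rho_q\big(t-d(s,t),t\big),\qquad q\ge3. \tag{6}
$$

On $s$-sets define $H_s(B)=F(B^c)$ and $L_s(B)=\mathrm{elpd}_D(B^c)$, with degree-$q$ parts $H_{s,q}$ and $L_{s,q}$. By (2), $H_s=L_s/(n-s)+P_sH_{s+1}$. Hence
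$$
H_s=\sum_{t=s}^{\bar n-1}\frac{P_sL_t}{n-t}+P_sH_{\bar n}. \tag{7}
$$

Write $\mathcal V=\mathcal V(n/2,n)$, which we may assume finite. For $d\le t<\bar n$, let
$$
w(t,d)=\mathbb E\sum_{q\ge1}\rho_q(t-d,t)\|L_{t,q}\|^2 .
$$
This is the expected variance of $P_{t-d}L_t$ given $y$. We have
$$
w(t,d)\le w(t,0)\le V_{n-t}\le\mathcal V,\qquad \mathbb E\sum_{q\ge1}\|H_{\bar n,q}\|^2\le\mathcal V. \tag{8}
$$
The last bound is a form of the jackknife inequality of Efron and Stein (1981). To check it, take $k=n-\bar n+1$. Then $\sigma_k^2=(n-\bar n)\cdot\frac12\mathbb E\{H_{\bar n}(B)-H_{\bar n}(B')\}^2$. Apply Lemma 5(d) and $q(n+1-q)\ge n$.

Let $\mathcal D$ consist of $1$ and the numbers $|E_j|-1$ and $|U_j|-1$ for all $j\ge1$. This set does not depend on $n$. It has one or two elements in each interval $[2^j,2^{j+1})$.

**Lemma 6.** *One replicate satisfies $\mathbb E(\widehat{\mathrm{elpd}}-\mathrm{elpd}_D)^2\le C(\mathcal V+\Omega_n)$, where*
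$$
\Omega_n=\sum_{s\in\mathcal D}\ \sum_{s\le t<\bar n}s^{1/8}\,t^{-9/8}\,w\big(t,d(s,t)\big).
$$

*Proof.* By (1), $\pi_i(B)=H_s(B\setminus i)-H_{s+1}(B)$ with $s=|B|-1$. A contrast has weights $c_i$ that sum to zero, so it equals
$$
\sum_{i\in B}c_iH_s(B\setminus i). \tag{9}
$$
From the definition of the $Z_j$, every contrast has $s\in\mathcal D$, $2\le s\le\bar n/2$ and $\sum_ic_i^2\le12/s$.

The estimator is linear in $H$, so we may treat the degrees separately. In degree zero all contrasts vanish, and $Z_0$ equals $\mathrm{elpd}_D/n$. Thus
$$
\widehat{\mathrm{elpd}}-\mathrm{elpd}_D=n\,(Y_1+Y_2+Y_{\ge3}),
$$
where the three terms are $\sum_jZ_j$ computed from the indicated degrees of $H$.

**Degrees at least three.** Fix $y$. Here $Z_0=Z_1=0$. Each $Z_j$ is a function of $T_0,\dots,T_j$. It has mean zero given $T_0,\dots,T_{j-3}$, by the argument for Proposition 1. Terms whose indices differ by at least three are therefore orthogonal, and $\mathbb EY_{\ge3}^2$ is at most six times the sum of the second moments of the contrasts.

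Exchangeable variables $\zeta_i$ and weights with zero sum satisfy $\mathbb E(\sum c_i\zeta_i)^2=\frac12\mathbb E(\zeta_1-\zeta_2)^2\sum c_i^2$. By (9) and Lemma 5(d), a contrast thus has second moment at most
$$
\frac{24}{s^2}\sum_{q=3}^sq\,\|H_{s,q}\|^2 . \tag{10}
$$
By (7) and Lemma 5(c),
$$
\|H_{s,q}\|\le\frac2n\sum_{t=s}^{\bar n-1}\rho_q(s,t)^{1/2}\|L_{t,q}\|+\rho_q(s,\bar n)^{1/2}\|H_{\bar n,q}\| .
$$
For $3\le q\le s$ we have $\sum_{t\ge s}(s/t)^{q/2}\le1+s/(q/2-1)\le7s/q$. Also $qx^q\le3x^3$ for $0\le x\le1/2$. The Cauchy–Schwarz inequality now gives
$$
q\,\|H_{s,q}\|^2\le\frac{56s}{n^2}\sum_{t=s}^{\bar n-1}\rho_q(s,t)^{1/2}\|L_{t,q}\|^2+6\Big(\frac s{\bar n}\Big)^3\|H_{\bar n,q}\|^2 .
$$
Insert this in (10), average over $y$, and use (6) and (8). After multiplication by $n^2$, the second moment of a contrast is at most
$$
C\sum_{t=s}^{\bar n-1}s^{1/8}t^{-9/8}w\big(t,d(s,t)\big)+C\,\frac sn\,\mathcal V .
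$$
The sizes $s$ grow geometrically, so summing gives $n^2\,\mathbb EY_{\ge3}^2\le C(\Omega_n+\mathcal V)$.

**Degrees one and two.** Fix $q\in\{1,2\}$ and write $\|\cdot\|_*^2=\mathbb E\|\cdot\|^2$. For $t\ge q$, let $g_t$ and $f_t$ be the kernels of $H_{t,q}$ and $L_{t,q}$. Put $\omega_t=\|L_{t,q}\|_*^2\le\mathcal V$, with $\omega_t=0$ for $t<q$. By Lemma 5(a),
$$
g_t=\frac{f_t}{n-t}+\Big(1-\frac q{n-t}\Big)g_{t+1},\qquad q\le t<\bar n .
$$
Lemma 5(b) and (8) give $\|f_t\|_*^2\le Ct^{-q}\omega_t$ and $\|g_{\bar n}\|_*^2\le Cn^{-q}\mathcal V$. Iterate the recursion and use $\sum_{t=s}^{\bar n}t^{-q/2}\le2s^{-(q-1)/2}\sqrt n$. This gives the first bound below, and one further use of the recursion gives the second:
$$
\|g_s\|_*^2\le Cs^{-q}\,\frac sn\,\mathcal V,\qquad 
\|g_s-g_{s+1}\|_*^2\le\frac{C}{n^2s^q}\Big(\omega_s+\frac sn\,\mathcal V\Big). \tag{11}
$$

Now regard the blocks as fixed sets of positions, and let $\psi$ be the shuffle. Put $g^B=g_{|B|-1}$ for each held-out set $B\ne E_0$, and $g^{E_0}=g_q$. Since $\sum c_i=0$, the degree-$q$ part of (9) is
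$$
-\sum_{i\in B}c_i\sum_{A:\ i\in A\subseteq B}g^B(\psi A),
$$
where $A$ ranges over $q$-sets. The same formula, with weight one, holds for $Z_0$. Regrouping as in (4),
$$
Y_q=-\sum_{j=0}^J2^{-j}\sum_{i\in T_j}\sum_{A\ni i}\gamma_{j,A}(\psi A),
$$
where
$$
\gamma_{j,A}=1_{A\subseteq E_j}\,g^{E_j}-1_{A\subseteq U_{j+1}}\,g^{U_{j+1}}-1_{A\subseteq E_{j+2}}\,g^{E_{j+2}}+1_{A\subseteq U_{j+2}}\,g^{U_{j+2}},
$$
again omitting indices above $J$.

For fixed $g,g'\in\mathcal K_q$ and $e=|A\setminus A'|$, the zero-sum property gives
$$
\mathbb E\,g(\psi A)\,g'(\psi A')=(-1)^e\,\langle g,g'\rangle\Big/\binom{n-q}e .
$$
For each $A$ there are $\binom qe\binom{n-q}e$ such sets $A'$, so the absolute coefficients sum to $2^q\le4$. Consequently $\mathbb E\{\sum_A\Gamma_A(\psi A)\}^2\le4\sum_A\|\Gamma_A\|^2$ for any kernels $\Gamma_A\in\mathcal K_q$.

In $Y_q$, each $A$ occurs for at most two $i$. At level $j$, at most $8\cdot2^{jq}$ pairs $(i,A)$ contribute. Therefore
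$$
\mathbb EY_q^2\le64\sum_{j=0}^J2^{j(q-2)}\max_{A\cap T_j\ne\emptyset}\|\gamma_{j,A}\|_*^2 . \tag{12}
$$

Let $j\le J-2$. A set $A$ in (12) has at most one element outside $E_j$. Moreover, $U_{j+2}\setminus E_j$ is the disjoint union of $U_{j+1}\setminus E_j$ and $E_{j+2}\setminus E_j$. Hence the four signed indicators in $\gamma_{j,A}$ sum to zero. It follows that $\gamma_{j,A}$ is a sum of at most two differences $g_s-g_{s'}$ with $s,s'\in[2^j,2^{j+3})$. By (11) and Cauchy–Schwarz,
$$
n^2\,2^{j(q-2)}\|\gamma_{j,A}\|_*^2\le C\sum_{2^j\le t<2^{j+3}}\frac{\omega_t}t+C\,\frac{2^j}n\,\mathcal V .
$$
For $j\in\{J-1,J\}$ we have $2^j>n/32$, and the first bound in (11) makes the left side at most $C\mathcal V$. Thus $n^2\,\mathbb EY_q^2\le C(\mathcal V+\sum_{t<\bar n}\omega_t/t)$.

Each $t\ge q$ has some $s\in\mathcal D\cap(t/4,t]$. We claim that $\rho_q(t-d(s,t),t)\ge3/7$. For $t<8$ the product in Lemma 5(c) is empty. Otherwise it has at most $t/8$ factors, each at least $1-4/l$ with $l>7t/8$, which proves the claim. So $\omega_t/t\le Cs^{1/8}t^{-9/8}w(t,d(s,t))$, and $\sum_t\omega_t/t\le C\Omega_n$. ∎

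By Proposition 1, averaging $R$ replicates divides the mean squared error by $R$. It remains to bound $\Omega_n$.

**Theorem 2.** By (8), each inner sum in $\Omega_n$ is at most $9\mathcal V$. At most $2\log_2n$ values of $s$ contribute. ∎

**Theorem 3.** The comparison on $y_1,\dots,y_k$ is a symmetric function of i.i.d. variables. Let $v_{k,r}$ be the variance of its Hoeffding component of order $r$, so that $\sum_{r=1}^kv_{k,r}=V_k$. Its average over all $k$-subsets of $k'\ge k$ observations has variance $\sum_rv_{k,r}\binom kr/\binom{k'}r$ (Hoeffding, 1948).

Take $k=n-t$. Then $P_{t-d}L_t(B)$ is such an average with $k'=k+d$, and its mean over $B$ is the average with $k'=n$. By the law of total variance,
$$
w(t,d)=\sum_rv_{k,r}\,\frac{\binom kr}{\binom{k+d}r}\left(1-\frac{\binom{k+d}r}{\binom nr}\right)\le\sum_rv_{k,r}\,e^{-rd/n}\min\Big(1,\frac{rt}n\Big).
$$
Here the expression in large parentheses is the probability that a random $r$-set meets a fixed $(t-d)$-set.

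Sum over $N<n\le2N$ and change variables from $(n,t)$ to $(k,t)$:
$$
\sum_n\Omega_n\le\sum_{N/2<k\le2N}\ \sum_rv_{k,r}\sum_{s\in\mathcal D}\kappa(s,r),
$$
where
$$
\kappa(s,r)=\sum_{t\ge s}s^{1/8}t^{-9/8}\,e^{-r\,d(s,t)/(2N)}\min\Big(1,\frac{rt}N\Big).
$$
Dropping the exponential and using $\min(1,x)\le x^{1/16}$ gives $\kappa\le17(rs/N)^{1/16}$. Using instead $s^{1/8}t^{-9/8}\le1/s$ and summing the exponential gives $\kappa\le32N/(rs)$, because $r\le2N$.

Since $\mathcal D$ has at most two elements per dyadic interval, these bounds give $\sum_s\kappa(s,r)\le C$ for every $r$. Hence $\sum_n\Omega_n\le C\sum_kV_k\le CN\,\mathcal V(N/2,2N)$, and Lemma 6 completes the proof. ∎

### Proof of Theorem 4

We first show that every symmetric function vanishing on the empty sample is a log Bayes factor. Identify a sample from a finite set $\mathcal X$ with its vector of counts.

**Lemma 7.** *Fix $\mathcal X$, an integer $k_0$ and $\Lambda,\delta>0$. Let $\Theta$ be the set of count vectors with total at most $k_0$. There are a likelihood $p(x\mid\alpha)$, $\alpha\in\Theta$, on $\mathcal X\cup\{*\}$ and a positive function $p_0$ with the following property. For every $F:\Theta\to[-\Lambda,\Lambda]$ with $F(0)=0$, there is a prior under which each sample $\beta\in\Theta$ has marginal likelihood $p_0(\beta)e^{F(\beta)}$ and posterior mass at least $1-\delta$ at $\alpha=\beta$.*

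*Proof.* For $\tau>1$, put $p(x\mid\alpha)=a\tau^{2\alpha_x}$ for $x\in\mathcal X$, where $a=\tau^{-2k_0}/|\mathcal X|$. Give the remaining mass to $*$. With prior weights $u_\alpha\tau^{-\|\alpha\|_2^2}$, a sample $\beta$ of size $k$ has marginal likelihood
$$
p_0(\beta)\sum_{\alpha}\tau^{-\|\alpha-\beta\|_2^2}\,u_\alpha,\qquad p_0(\beta)=a^k\tau^{\|\beta\|_2^2}.
$$
The matrix $(\tau^{-\|\alpha-\beta\|_2^2})$ tends to the identity as $\tau\to\infty$. For large $\tau$ we can therefore choose $u$ so that the sum equals $e^{F(\beta)}$ for all $\beta$. Moreover, $u\to e^F$ uniformly over the allowed $F$. The weights are then positive, and the equation at $\beta=0$ says that they sum to one. The posterior mass at $\beta$ is $u_\beta e^{-F(\beta)}$, which tends to one. ∎

We prove both parts of the theorem together. In (a) the sample size is $n=N$, and in (b) it ranges over $N<n\le2N$. The data are uniform on a large finite set $\mathcal X$.

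**Step 1: a random log Bayes factor.** Let $\ell=\lfloor\frac13\log_2N\rfloor$. For $1\le j\le\ell$, put $b_j=2^j$ and $r_j=\lfloor N/(8b_j)\rfloor$. A *window* is a pair $(j,z)$. In (a) we use only $z=N$. In (b) we use all multiples $z$ of $b_j$ in $[N,2N+b_j]$. Let
$$
\chi_{j,z}(k)=\min\big\{1,\ (2-|k-z|/b_j)_+\big\}.
$$

Take independent variables $\nu_k\sim\mathcal N(0,1)$ for $1\le k\le 2N$, and $\xi_{j,z}(A)\sim\mathcal N\big(0,\binom z{r_j}\big)$ for each window and each $r_j$-subset $A$ of $\mathcal X$. For a sample $x$ of $k$ distinct symbols, let $G_{j,z}(x)$ be the mean of $\xi_{j,z}(A)$ over $A\subseteq x$. For $1\le k\le2N$, define
$$
F(x)=\nu_k+\sum_{(j,z)}\chi_{j,z}(k)\,\frac{b_j}N\,G_{j,z}(x).
$$
Set $F=0$ on all other samples of size at most $2N+1$, including those with a repeated symbol.

Suppose $|k-z|\le2b_j$. Then $\mathbb EG_{j,z}(x)^2=\binom z{r_j}/\binom k{r_j}\le(1+2r_j/N)^{2b_j}\le2$. Also, $G_{j,z}(x)$ is the mean of the $G_{j,z}(x_{-i})$. It follows that
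$$
\mathbb E\sum_i\{G_{j,z}(x_{-i})-G_{j,z}(x)\}^2=r_j\,\mathbb EG_{j,z}(x_{-1})^2 . \tag{13}
$$

**Step 2: the size of $\mathcal V$.** For distinct symbols, the averaging property gives
$$
\mathrm{elpd}_D(x)=k(\nu_k-\nu_{k-1})+\frac kN\sum_{(j,z)}b_j\{\chi_{j,z}(k)-\chi_{j,z}(k-1)\}\,G_{j,z}(x). \tag{14}
$$
The coefficients $b_j\{\cdots\}$ lie in $\{0,\pm1\}$. In (a), where $k\le N$, a coefficient is nonzero only if $b_j\le N-k<2b_j$. This holds for at most one $j$. In (b), at most two are nonzero for each $j$.

Put $\ell^*=1$ in (a) and $\ell^*=\ell$ in (b). The last term of (14) then has second moment at most $16\ell^*$. At any size, at most four windows per level have $\chi_{j,z}\neq0$. Hence (13) gives $\mathbb E\sigma_D^2(x)\le\sum_j8r_j(b_j/N)^2\le1$.

Given $F$, the variance $V_k$ is at most the average over samples of $\{\mathrm{elpd}_D(x)-k(\nu_k-\nu_{k-1})\}^2$, and $\sigma_k^2$ is the average of $\sigma_D^2(x)$. The terms of these averages have moments bounded uniformly in $|\mathcal X|$. Two terms are independent if their $2k$ symbols are all distinct. This holds for a fraction of pairs tending to one as $|\mathcal X|\to\infty$, so the averages concentrate. For the $\mathcal V$ of the respective part, we conclude that
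$$
\Pr(\mathcal V\le17\ell^*)\to1\qquad\text{as }|\mathcal X|\to\infty. \tag{15}
$$

**Step 3: what $m$ refits leave unknown.** Fix $n$, a sample $y$ of distinct symbols, and the random seed of the procedure. Suppose for now that a refit at $B$ returns $F(y_{-B})$ and the values $F(y_{-(B\setminus i)})$, $i\in B$.

These are linear functionals of the Gaussian vector $(\xi,\nu)$, and each query is determined by earlier answers. By induction, the conditional law given all answers is Gaussian, and is the same as if the realized queries had been fixed in advance.

In standardized coordinates, the conditional covariance is the projection onto the perturbations that change no answer. Suppose such a perturbation has squared standardized norm $Q$ and changes $\mathrm{elpd}_D$ by $\Delta$. Then the conditional variance of $\mathrm{elpd}_D$ is at least $\Delta^2/Q$. We now construct one.

For each $j$, choose the window $(j,z_j)$ with $n\le z_j<n+b_j$, and write $\chi_j=\chi_{j,z_j}$. Then $\chi_j(n)=\chi_j(n-1)=1$, and $\chi_j(k)=0$ for $k\le n-2b_j$. Let $W_j$ be the union of the queried sets of size at most $2b_j$. For large $N$, we have $|W_j|\le2mb_\ell\le N/2$.

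Identify the symbols in $y$ with $[n]$. On $r_j$-subsets of $[n]$, put
$$
\eta_j(A)=\frac{n\,|A\setminus W_j|}{r_j\,(n-|W_j|)}-1 .
$$
The hypergeometric mean and variance give two facts:

- For $B'\subseteq W_j$, the mean of $\eta_j$ over sets avoiding $B'$ is $n/(n-|B'|)-1$.
- The mean square of $\eta_j$ is at most $|W_j|/\{r_j(n-|W_j|)\}$.

Given $\lambda_j>0$, add $\lambda_j(N/b_j)\eta_j$ to $\xi_{j,z_j}$. For $k\le n$, subtract $\sum_j\lambda_j\chi_j(k)(n/k-1)$ from $\nu_k$.

No answer changes. Indeed, let $B$ be a query, and let $B'$ be $B$ or $B\setminus i$. If $|B|\le2b_j$, then $B'\subseteq W_j$ and the two level-$j$ changes to $F(y_{-B'})$ cancel. Otherwise $\chi_j(n-|B'|)=0$ and both vanish. By (14), however, the target changes by $\Delta=\frac n{n-1}\sum_j\lambda_j$.

Since $n\le z_j$ and $r_j\ge N/(16b_j)$, the change in $\xi$ contributes at most $32\sum_j\lambda_j^2|W_j|/b_j$ to $Q$. The change in $\nu$ involves at most $2b_\ell$ coordinates. For large $N$ it contributes at most
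$$
2b_\ell\,(4b_\ell/N)^2\,\ell\sum_j\lambda_j^2\le\sum_j\lambda_j^2 .
$$

Choose $\lambda_j=(1+32|W_j|/b_j)^{-1}$, so that $Q\le\sum_j\lambda_j$. A nonempty query $B$ contributes at most $|B|\sum_{j:\,2b_j\ge|B|}b_j^{-1}\le4$ to $\sum_j|W_j|/b_j$. By Cauchy–Schwarz, the conditional variance is at least
$$
\sum_j\lambda_j\ \ge\ \frac{\ell^2}{\ell+128m}=:v_0 .
$$
The conditional law is Gaussian, so any estimate errs by at least $\sqrt{v_0}/2$ with probability at least $0.6$.

**Step 4: passing to Bayesian models.** Choose $\mathcal X$ so large that a repeated symbol in $y$ and the failure of the event in (15) each have probability at most $0.02$. Then choose $\Lambda$ with $\Pr(\max|F|>\Lambda)\le0.02$. Apply Lemma 7 with $k_0=2N+1$ and with $\delta$ so small that $2mS\delta\le0.02$. When $\max|F|\le\Lambda$, let model 1 realize $F$ and model 2 realize the zero function.

Every density returned under Definition 2 is a known function of the answers in Step 3. This includes predictive densities at retained observations, because $F=0$ on samples with a repeated symbol. Except with probability $0.02$, every posterior draw equals the count vector of its training set.

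Feeding the procedure these densities and count vectors therefore defines an estimator of the kind considered in Step 3. It agrees with the actual procedure outside the exceptional events just listed. Hence, for each $n$ under consideration, with probability at least $1/2$ we have $\max|F|\le\Lambda$, $\mathcal V\le17\ell^*$, and an actual error of at least $\sqrt{v_0}/2$.

Average over $F$ and, in (b), also over $n$. Some realizable $F$ with $\mathcal V\le17\ell^*$ must have mean squared error, or average mean squared error, at least $v_0/8$. Since $\ell$ is of order $\log N$, taking $\ell^*=1$ gives (a), and taking $\ell^*=\ell$ gives (b). ∎
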